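\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\CalR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\partial}
\newcommand{\delbar}{\bar{\partial}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}

\title{A short proof of the universal approximation theorem\\
for complex-valued neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

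\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Voigtlaender's description of the
activation functions $\sigma : \CC \to \CC$ for which complex-valued neural
networks of a fixed depth are universal. It covers shallow and deep networks,
all input dimensions, and discontinuous $\sigma$. Both sufficient conditions
follow from one alternative: either shallow networks approximate the monomial
$z^j \bar z^k$, or $\sigma$ agrees almost everywhere with a smooth solution of
$\del^j \delbar^k g = 0$. This solution is an explicit average of $\sigma$,
found by iterating the mean value property of harmonic functions. Both necessary
conditions follow from one integration by parts. The proof does not appeal to
Weyl's lemma, to distributions, to polyanalytic functions, or to the real
universal approximation theorem.
\end{abstract}

\section{Introduction}

Neural networks with complex weights are a natural model for data that carry a
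phase. A first question about such a model is whether it can approximate all
continuous functions once it is wide enough. For real networks this is so, under
weak regularity assumptions, unless the activation function is a polynomial
\cite{LLPS}.

Voigtlaender \cite{V} answered the question for complex networks. With one
hidden layer, the exceptional activation functions are the polyharmonic ones.
With more layers, only polynomials, holomorphic functions and antiholomorphic
functions can be exceptional. The purpose of this article is to derive both
results, in full generality, by a short argument from basic analysis.

\subsection{The results in a nutshell}

For $\sigma : \CC \to \CC$ and $d, L \in \N = \{1,2,\dots\}$, the set
$\NN^d_{\sigma,L}$ of \emph{networks with $L$ hidden layers} consists of the
functions
\[
  A_L \circ \sigma \circ A_{L-1} \circ \dots \circ \sigma \circ A_0
  : \quad \CC^d \to \CC .
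\]
Here the maps $A_\ell : \CC^{N_\ell} \to \CC^{N_{\ell+1}}$ are $\CC$-affine,
$N_0 = d$, $N_{L+1} = 1$, the widths $N_1,\dots,N_L$ are arbitrary, and $\sigma$
acts on each coordinate. Thus the set $\NN^d_{\sigma,1}$ of \emph{shallow}
networks is spanned by the constants and the \emph{neurons}
$z \mapsto \sigma(b + w^T z)$, where $b \in \CC$ and $w \in \CC^d$.
We call $\NN^d_{\sigma,L}$ \emph{universal} if
\[
  \inf_{\Phi \in \NN^d_{\sigma,L}} \, \sup_{z \in K} |f(z) - \Phi(z)| = 0
\]
whenever $f : \CC^d \to \CC$ is continuous and $K \subset \CC^d$ is compact.
No null-set is discarded in the supremum.

Let $\CalR$ be the class of locally bounded functions $\sigma : \CC \to \CC$
that are continuous at almost every point. Such functions are Lebesgue
measurable. As in \cite{V}, $\sigma$ is called \emph{almost polyharmonic} if it
agrees almost everywhere with a smooth $g$ such that $\Delta^m g = 0$ for some
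$m \in \N$. We prove the following two theorems, which are
\cite[Theorems~1.3 and~1.4]{V}.

\begin{theorem}\label{thm:shallow}
Let $\sigma \in \CalR$ and $d \in \N$. Then $\NN^d_{\sigma,1}$ is universal if
and only if $\sigma$ is not almost polyharmonic.
\end{theorem}

\begin{theorem}\label{thm:deep}
Consider the following conditions on $\sigma \in \CalR$:
\begin{enumerate}[label=\alph*)]
  \item $\sigma$ agrees almost everywhere with a polynomial in $z$ and $\bar z$;
  \item $\sigma$ agrees almost everywhere with an entire function, or with the
        conjugate of one.
\end{enumerate}
If both conditions fail, then $\NN^d_{\sigma,L}$ is universal for all $d \in \N$
and $L \geq 2$. If one of them holds and $\sigma$ is continuous, then
$\NN^d_{\sigma,L}$ is not universal for any $d, L \in \N$.
\end{theorem}

\begin{remark}\label{rem:strength}
The hypothesis in \cite{V} is that $\sigma$ is locally bounded and that the
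\emph{closure} of its set of discontinuities is a null-set, which is more
restrictive than $\sigma \in \CalR$. We also recover \cite[Remark~1.5]{V}: in
the negative cases of both theorems, some real-valued continuous function with
compact support has positive distance from the set of networks in $L^1(B_1(0))$.
Continuity cannot be omitted from the last claim of Theorem~\ref{thm:deep};
see \cite[Example~4.13]{V}.
\end{remark}

\subsection{Related work}

\paragraph{The original proof}
The only earlier proof of both theorems that we know of is the one in \cite{V}.
We keep three of its ideas: smoothing $\sigma$ by convolution, producing
monomials by differentiating with respect to a weight, and, for deep networks,
feeding $\Re z$ into a monomial. The first two go back at least to the real case
\cite{LLPS}. The remaining machinery is replaced as follows.
\begin{enumerate}
  \item In \cite{V}, regularity comes from Weyl's lemma for distributions with a
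        smooth right-hand side (Lemma~A.3 there), which enters four separate
        limit arguments. We use instead the averaging identity of
        Lemma~\ref{lem:mean}, and we use it once.
  \item Shallow and deep networks are analyzed separately in
        \cite[Theorems~4.4 and~4.11]{V}, each through an auxiliary space of
        smoothed functions, and the deep case needs the representation theorem
        for polyanalytic functions. Here both cases are read off from
        Proposition~\ref{prop:alternative}.
  \item Necessity rests in \cite[Lemma~4.8]{V} on slicing, passing to a
        subsequence, and regularity of the limit. Here it rests on one function
        that is orthogonal to all networks.
  \item The covering argument of \cite[Lemma~4.3]{V} gives way to dominated
        convergence, and the use of the real universal approximation theorem in
        \cite[Lemma~4.5]{V} gives way to the identity $e^s e^t = e^{s+t}$.
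\end{enumerate}

\paragraph{Special cases with elementary proofs}
Geuchen and Voigtlaender \cite{GV} obtain approximation rates for shallow
networks from difference quotients, assuming that $\sigma$ is smooth and not
polyharmonic on some open set. Park and Wojtowytsch \cite{PW} determine what can
be approximated with entire or harmonic activation functions. Since smoothness
is assumed in these results, the regularity problem in the theorems above does
not arise there.

\paragraph{Invariant subspaces}
The study of spans of translates and dilates of a continuous function goes back
at least to Schwartz \cite{S}. Sternfeld and Weit \cite{SW} showed that a closed
subspace of $C(\CC)$ that is invariant under all substitutions
$z \mapsto az + b$ is the closed span of the monomials $z^j \bar z^k$ it contains
(see also \cite[Theorem~1.1]{AA}). They also classified those of these spaces
that are closed under composition. For continuous $\sigma$ and $d = 1$, the
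principle that monomials decide universality is therefore classical, and
Proposition~\ref{prop:alternative} is a close relative of their theorem.
We do not use their classification.

\paragraph{Classical devices}
For $m = 1$, our use of Lemma~\ref{lem:mean} is the textbook proof that weakly
harmonic functions are smooth. Mean value formulas for polyharmonic functions
date back to Pizzetti \cite{Piz}, and we claim no novelty for the lemma itself.
The proof of Lemma~\ref{lem:riemann} is the usual argument for Lebesgue's
criterion of Riemann integrability; for real networks, Riemann integrable
activation functions appear in \cite{H} and \cite[Section~3]{P}. Applying the
Stone--Weierstrass theorem to exponentials, as in Lemma~\ref{lem:powers}, is
also a known device; see \cite{DS}.

\subsection{Structure of this article}

Section~\ref{sec:wirtinger} recalls the Wirtinger derivatives and proves the
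averaging identity. Section~\ref{sec:ideas} is a brief outline.
Section~\ref{sec:proofs} proves sufficiency and necessity, first for shallow and
then for deep networks.

\subsection{Notation}

Smoothness, Lebesgue measure and the Laplacian $\Delta$ refer to the real
coordinates of $\CC^d \cong \R^{2d}$. We write $B_r(z)$ for the open Euclidean
ball, and $\N_0 = \N \cup \{0\}$. A \emph{test function} is a smooth function
with compact support. If $\varphi$ is a test function on $\CC$ and $u$ is locally
integrable, then $(\varphi * u)(z) = \int \varphi(y) \, u(z-y) \, dy$ is smooth.
If $\varphi * u = 0$ for all $\varphi$, then $u = 0$ almost everywhere.

Beyond calculus and Lebesgue integration we use two theorems. The \emph{mean
value property} says that the average of a harmonic function on $\CC$ over a
circle is its value at the center. The \emph{Stone--Weierstrass theorem}
\cite[Theorem~4.51]{F} says that, for compact $K \subset \CC^d$, a subalgebra of
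$C(K;\CC)$ is dense if it contains the constants, separates points and is closed
under conjugation.

\section{Wirtinger derivatives and polyharmonic functions}
\label{sec:wirtinger}

With $z = x + iy$, the \emph{Wirtinger derivatives} are
$\del = \frac12 (\partial_x - i \partial_y)$ and
$\delbar = \frac12 (\partial_x + i \partial_y)$. They commute on smooth
functions, and
\begin{equation}\label{eq:wirtinger}
  \partial_x = \del + \delbar, \qquad
  \partial_y = i (\del - \delbar), \qquad
  \Delta = 4 \, \del \delbar .
\end{equation}
A smooth $g : \CC \to \CC$ is holomorphic exactly if $\delbar g = 0$, and
antiholomorphic (that is, $\bar g$ is holomorphic) exactly if $\del g = 0$.
For $b, z \in \CC$ and $j, k \in \N_0$, the chain rule in the variable
$w \in \CC$ gives
\begin{equation}\label{eq:chain}
  \del_w^j \delbar_w^k \big[ g(b + wz) \big]
  = z^j \bar z^k \cdot (\del^j \delbar^k g)(b + wz) .
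\end{equation}

The next lemma is our only source of regularity.

\begin{lemma}\label{lem:mean}
For each $m \in \N$ there is a test function $\kappa_m$ such that
$u = \kappa_m * u$ for all smooth $u : \CC \to \CC$ with $\Delta^m u = 0$.
\end{lemma}

\begin{proof}
Fix a radial test function $\eta$ with integral $1$, and put
$Tu := u - \eta * u$ for smooth $u$. The operator $T$ commutes with $\Delta$,
and by the mean value property it annihilates harmonic functions. Hence
$\Delta^m u = 0$ implies
\[
  \Delta^{m-1} (Tu) = T (\Delta^{m-1} u) = 0 ,
\]
and induction on $m$ yields $T^m u = 0$. By the binomial theorem,
$T^m u = u - \kappa_m * u$ with
$\kappa_m := \sum_{r=1}^m (-1)^{r+1} \binom{m}{r} \eta^{*r}$, where $\eta^{*r}$
is the convolution of $r$ copies of $\eta$.
\end{proof}

\section{The main proof ideas}
\label{sec:ideas}

\paragraph{Sufficiency:}
Suppose that shallow networks cannot approximate $z^j \bar z^k$. They do
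approximate every convolution $\varphi * \sigma$, so \eqref{eq:chain} forces
$\del^j \delbar^k (\varphi * \sigma) = 0$. All these convolutions are then
reproduced by the same kernel $\kappa_m$, and hence so is $\sigma$, almost
everywhere. Each hypothesis on $\sigma$ thereby turns into a supply of monomials:
\begin{center}
\begin{tabular}{ll}
  Up to null-sets, $\sigma$ is not & Shallow networks approximate \\ \hline
  polyharmonic    & every monomial \\
  holomorphic     & $\bar z$ \\
  antiholomorphic & $z$ \\
  a polynomial    & some monomial of each degree
\end{tabular}
\end{center}
The first row gives all powers $(\Re z)^n$ with one hidden layer. The other three
rows together give them with two or more. These powers suffice in every input
dimension.

\paragraph{Necessity:}
In each negative case, a single power $\Delta^m$ annihilates all networks, after
changing them on null-sets. They are therefore orthogonal to $\Delta^m \psi$ for
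every test function $\psi$.

\section{Proofs}
\label{sec:proofs}

The set $\NN^d_{\sigma,L}$ contains the constants, and it is a vector space
because two networks of equal depth can be run side by side. Since adjacent
affine maps merge into one, substituting a $\CC$-affine map into a network gives
a network of the same depth, and depths add when networks are composed. Put
\[
  V_L := \big\{ f \in C(\CC;\CC) \colon
         f \text{ is a locally uniform limit of elements of } \NN^1_{\sigma,L}
         \big\} .
\]
Then $V_L$ is a vector space that contains the constants. It is closed under
locally uniform limits and under the substitutions $z \mapsto b + wz$ with
$b, w \in \CC$. Its elements are continuous by definition, although the networks
need not be.

\subsection{Sufficiency for shallow networks}

We start with the one place where continuity almost everywhere is needed.

\begin{lemma}\label{lem:riemann}
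If $\sigma \in \CalR$ and $\varphi$ is a test function, then
$\varphi * \sigma \in V_1$.
\end{lemma}

\begin{proof}
For $n \in \N$ let
$[y]_n := (\lfloor n \Re y \rfloor + i \lfloor n \Im y \rfloor)/n$, so that
$|y - [y]_n| < 2/n$. Define
\[
  \Phi_n(z) := \int \varphi(y) \, \sigma(z - [y]_n) \, dy
  \qquad \text{and} \qquad
  \omega_n(t) := \sup_{s, s' \in B_{2/n}(t)} |\sigma(s) - \sigma(s')| .
\]
As $[y]_n$ takes finitely many values on $\supp \varphi$, the function $\Phi_n$
is a shallow network. For all $z$ in a compact set $K \subset \CC$,
\[
  |(\varphi * \sigma)(z) - \Phi_n(z)|
  \leq \int |\varphi(y)| \, \omega_n(z - y) \, dy
  \leq \|\varphi\|_\infty \int_{K - \supp \varphi} \omega_n(t) \, dt .
\]
The $\omega_n$ are lower semicontinuous, hence measurable. They are uniformly
bounded on the compact set $K - \supp \varphi$, and they tend to $0$ wherever
$\sigma$ is continuous. So the right-hand side, which does not depend on $z$,
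tends to $0$ by dominated convergence.
\end{proof}

The following alternative is the core of both theorems.

\begin{proposition}\label{prop:alternative}
Let $\sigma \in \CalR$ and $j, k \in \N_0$, and assume that
$z^j \bar z^k \notin V_1$. Then $\sigma$ agrees almost everywhere with a smooth
polyharmonic function $g$ that satisfies $\del^j \delbar^k g = 0$.
\end{proposition}

\begin{proof}
Write $D := \del^j \delbar^k$.

\medskip\noindent
\textbf{Step 1:} \emph{($Du = 0$ for every smooth $u \in V_1$):}
Let $F : \CC^2 \to \CC$ be smooth with $F(w, \cdot) \in V_1$ for all $w$.
For $v \in \{1, i\}$ and real $t \neq 0$, the quotients
$t^{-1} (F(w + tv, \cdot) - F(w, \cdot))$ lie in $V_1$. They converge locally
uniformly as $t \to 0$, because the first derivatives of $F$ are uniformly
continuous on compact sets. Hence $\del_w F$ and $\delbar_w F$ have the
properties that we assumed of $F$. Start from $F(w,z) = u(b + wz)$ with
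$b \in \CC$, differentiate $j + k$ times, and set $w = 0$. By \eqref{eq:chain},
the function $Du(b) \cdot z^j \bar z^k$ lies in $V_1$. Our assumption forces
$Du(b) = 0$.

\medskip\noindent
\textbf{Step 2:} \emph{(Constructing $g$):}
Choose $m \in \N$ with $m \geq j, k$, so that
$\Delta^m = 4^m \del^{m-j} \delbar^{m-k} D$. By Lemma~\ref{lem:riemann} and
Step~1, every test function $\varphi$ satisfies
\[
  D(\varphi * \sigma) = 0
  \qquad \text{and hence} \qquad
  \Delta^m (\varphi * \sigma) = 0 .
\]
In particular, the smooth function $g := \kappa_m * \sigma$ satisfies $Dg = 0$
and $\Delta^m g = 0$. Moreover, Lemma~\ref{lem:mean} gives
\[
  \varphi * \sigma = \kappa_m * (\varphi * \sigma) = \varphi * g
\]
for all $\varphi$, and so $\sigma = g$ almost everywhere.
\end{proof}

The next lemma takes care of the input dimension, at every depth.

\begin{lemma}\label{lem:powers}
If $(\Re z)^n \in V_L$ for all $n \in \N$, then $\NN^d_{\sigma,L}$ is universal
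for all $d \in \N$.
\end{lemma}

\begin{proof}
Summing the exponential series gives $e^{\Re z} \in V_L$. For $w \in \CC^d$, the
function $e_w(z) := e^{\Re (w^T z)}$ on $\CC^d$ is therefore a locally uniform
limit of elements of $\NN^d_{\sigma,L}$, and so is every linear combination of
such functions. The $e_w$ are real-valued, and they satisfy $e_0 = 1$ and
$e_w e_{w'} = e_{w + w'}$. Two points $z \neq z'$ are separated by $e_w$ with
$w = \overline{z - z'}$. By the Stone--Weierstrass theorem, the span of the $e_w$
is dense in $C(K;\CC)$ for every compact $K \subset \CC^d$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:shallow}]
If $\sigma$ is not almost polyharmonic, then $V_1$ contains every monomial
$z^j \bar z^k$ by Proposition~\ref{prop:alternative}. Thus it contains
$(\Re z)^n = 2^{-n} (z + \bar z)^n$ for all $n$, and Lemma~\ref{lem:powers}
applies.
\end{proof}

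\subsection{Necessity for shallow networks}

All negative statements, including the one in Remark~\ref{rem:strength}, come
from the following lemma.

\begin{lemma}\label{lem:orthogonal}
Let $d, L, m \in \N$. Assume that each $\Phi \in \NN^d_{\sigma,L}$ agrees almost
everywhere with a smooth $G : \CC^d \to \CC$ such that $\Delta^m G = 0$. Then
there are a real test function $f$ and an $\eps > 0$ with
$\|f - \Phi\|_{L^1(B_1(0))} \geq \eps$ for all $\Phi \in \NN^d_{\sigma,L}$.
In particular, $\NN^d_{\sigma,L}$ is not universal.
\end{lemma}

\begin{proof}
Take a real test function $\psi \neq 0$ supported in $B_1(0)$, and let
$f := \Delta^m \psi$. The identity
$\int \varphi \, \Delta \varphi = - \int |\nabla \varphi|^2$ shows that $\Delta$
is injective on real test functions, so $f \neq 0$. Integration by parts gives
$\int f \Phi = \int f G = \int \psi \, \Delta^m G = 0$. Consequently,
\[
  0 < \int f^2 = \int f \cdot (f - \Phi)
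  \leq \|f\|_\infty \, \|f - \Phi\|_{L^1(B_1(0))} . \qedhere
\]
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:shallow}]
Let $\sigma = g$ almost everywhere, with $g$ smooth and $\Delta^m g = 0$.
The hypothesis of Lemma~\ref{lem:orthogonal} is preserved by linear combinations
and holds for constants, so we only need to check it for a neuron
$\sigma(b + w^T z)$ with $w \neq 0$. After an invertible affine change of
variables, $b + w^T z$ is the first coordinate of $\CC^d$. By Fubini's theorem,
the neuron therefore equals $g(b + w^T z)$ almost everywhere. Applying
\eqref{eq:wirtinger} and \eqref{eq:chain} in each of the variables
$z_1, \dots, z_d$, we get
\[
  \Delta^m \big[ g(b + w^T z) \big]
  = |w|^{2m} \, (\Delta^m g)(b + w^T z) = 0 . \qedhere
\]
\end{proof}

\subsection{Sufficiency for deep networks}

The only further ingredient is that approximations can be composed, even if the
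networks are discontinuous.

\begin{lemma}\label{lem:compose}
If $f \in V_L$ and $h \in V_1$, then $f \circ h \in V_{L+1}$.
\end{lemma}

\begin{proof}
Take $\Phi_n \in \NN^1_{\sigma,L}$ and $\Psi_n \in \NN^1_{\sigma,1}$ with
$\Phi_n \to f$ and $\Psi_n \to h$ locally uniformly. Given a compact set $K$,
there is a closed disc $K'$ that contains $h(K)$ and, for large $n$, also
$\Psi_n(K)$. For these $n$,
\[
  \sup_K |\Phi_n \circ \Psi_n - f \circ h|
  \leq \sup_{K'} |\Phi_n - f| + \sup_K |f \circ \Psi_n - f \circ h| .
\]
Both terms tend to $0$, the second because $f$ is uniformly continuous on $K'$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:deep}]
Since b) fails, Proposition~\ref{prop:alternative} with $(j,k) = (1,0)$ and
$(j,k) = (0,1)$ shows that $z$ and $\bar z$ lie in $V_1$. Hence $\Re z \in V_1$.

Let $n \in \N$. We claim that $V_1$ contains a monomial $p_n(z) = z^j \bar z^k$
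with $j + k = n$. Otherwise Proposition~\ref{prop:alternative} applies to all
these pairs $(j,k)$. It yields the same $g$ each time, since continuous functions
that agree almost everywhere are equal. By \eqref{eq:wirtinger}, all real partial
derivatives of $g$ of order $n$ then vanish. So $g$ is a polynomial in $x, y$,
and hence in $z, \bar z$, which is impossible since a) fails.

As $p_n(t) = t^n$ for real $t$, Lemma~\ref{lem:compose} gives for every
$L \geq 2$ that
\[
  \big( z \mapsto (\Re z)^n \big)
  = p_n \circ \underbrace{{\Re} \circ \dots \circ {\Re}}_{L - 1 \text{ times}}
  \in V_L .
\]
Lemma~\ref{lem:powers} completes the proof.
\end{proof}

\subsection{Necessity for deep networks}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:deep}]
Since $\sigma$ is continuous, the equality in a) or b) holds at every point.
In both cases we verify the hypothesis of Lemma~\ref{lem:orthogonal} with
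$G = \Phi$.

In case a), $\sigma$ is a polynomial in $\Re z$ and $\Im z$, of degree at most
$N \in \N$, say. If $P$ is a complex-valued polynomial of degree at most $r$ in
the real coordinates of $\CC^d$, then $\sigma \circ P$ is one of degree at most
$Nr$. Affine maps do not raise degrees. So each $\Phi \in \NN^d_{\sigma,L}$ is a
polynomial of degree at most $m := N^L$, and $\Delta^m \Phi = 0$.

In case b), if $\sigma$ is entire, then every network is holomorphic. If
$\bar\sigma$ is entire, then $\sigma$ is an everywhere convergent power series in
$\bar z$. Applying it turns holomorphic functions into antiholomorphic ones and
vice versa, while $\CC$-affine combinations preserve each of the two classes.
Thus every network is holomorphic for even $L$ and antiholomorphic for odd $L$.
Functions of either kind are harmonic, so $m = 1$ works.
\end{proof}

\end{document}
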